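# What It Takes to Calibrate on Each Other

Claude

*Autonomous unpublished manuscript*

## Introduction

Consider two forecasters who know nothing about the weather. Every morning each states the odds of rain, and also the odds of every statement the other might be making. The pair is *calibrated* if, on the mornings when either one makes a given statement, the long-run frequencies of the weather and of the colleague's statements agree with it. A lone forecaster cannot guarantee calibration deterministically (Oakes 1985, Dawid 1985), but can do so with a private coin (Foster and Vohra 1998). Fudenberg and Levine (1999) derived this from the minmax theorem, and their reasoning has since been extended to very general tests.¹

This paper shows that private coins do not suffice for the pair, and finds exactly what does. Throughout, an adversarial Nature chooses among $m\ge 2$ outcomes and sees past statements, the sets of statements are finite or countable, and errors are measured in total variation. With private coins alone, a group can make its errors arbitrarily small if and only if the relation "forecasts the statements of" has no cycle. Two forecasters who forecast each other can be held to a total error of at least $1/140$, whatever language and rules they agree on beforehand. If they also receive private signals, drawn independently and identically over time and hidden from Nature, they can calibrate if and only if the mutual information between their signals is at least $\log m$ per period. We obtain the corresponding threshold for every strongly connected group.

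The question arises in the theory of learning in games. Calibrated forecasts of opponents' *actions* lead to correlated equilibrium (Foster and Vohra 1997), which Aumann (1987) had derived from a common prior. A statement about the weather and about other statements is a Harsanyi type, and a group is approximately calibrated exactly when its empirical record is an approximate common prior for these types. The results therefore say when learning can be guaranteed to produce the common prior itself.²

The minmax argument needs a statement close to every distribution over what is being forecast. With finite languages, each forecaster's language would then have to be larger than the other's. This does not prove impossibility, since cooperating forecasters need not be ready for arbitrary behavior by each other. Our proof shows that any approximately calibrated group, however large its language, is in effect agreeing each period on an outcome that Nature cannot guess.

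The negative results depend on forecasting the colleague's whole statement. A feature of that statement with a fixed finite range, such as the action it leads to, is just one more finite outcome, and the Fudenberg–Levine theorem applies to it.

¹ See Sandroni (2003) and Shmaya (2008). Peng (2025) and Fishelson et al. (2025) give fast rules for large outcome spaces. In all of this work the outcome space is fixed before the forecaster's language is chosen.

² Tests of several forecasters who predict the same outcome are studied by Al-Najjar and Weinstein (2008), Feinberg and Stewart (2008), and Olszewski and Sandroni (2009). Kong et al. (2026) use the term "mutual calibration" for a static condition under which two predictors of one outcome admit a common prior. Hellman (2013) studies approximate common priors. Foster and Young (2001) show that exactly rational players may be unable to predict each other's actions. We assume no rationality.

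## The Model

There are forecasters $i=1,\dots,n$, with $n\ge2$, and a set $X$ of $m$ outcomes, with $2\le m<\infty$. Forecaster $i$ predicts the outcome and the announcements of a set $N(i)$ of other forecasters. Writing $i\to j$ when $j\in N(i)$ defines the *forecasting graph*. A *language* consists of finite or countable sets of announcements $A_i$, together with a meaning

$$p_i(a)\in\Delta\Big(X\times\prod_{j\in N(i)}A_j\Big)$$

for each $a\in A_i$. The meanings need not be consistent with one another.

At the start of period $t$, forecaster $i$ privately sees a signal $y_{it}$. The vectors $y_t=(y_{1t},\dots,y_{nt})$ are independent copies of a random vector $y$ with a known distribution on a finite set. The announcements $a_{it}$ and the outcome $x_t$ are then chosen simultaneously and made public. Let $h_t$ be the public history through period $t$. Forecaster $i$'s mixed action may depend on $h_{t-1}$ and his own signals to date. Nature's may depend only on $h_{t-1}$. Given the mixed actions, all draws are independent.

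Let $\mu_t$ be the empirical distribution of $(x,a_1,\dots,a_n)$ through period $t$. Write $\|\cdot\|$ for total variation distance, that is, half the $\ell_1$ distance. For a finitely supported distribution $\mu$, the error of forecaster $i$ is

$$c_i(\mu)=\sum_{a}\mu(a_i=a)\,\big\|\mu(\,\cdot\mid a_i=a)-p_i(a)\big\|,$$

where the conditional distribution is that of $(x,(a_j)_{j\in N(i)})$. The total error is $c=\sum_i c_i$. Taking marginals on $X$ inside the norm defines the *outcome error* $e_i(\mu)$. Taking marginals on $A_j$ defines the *error about $j$*, written $d_{ij}(\mu)$. Both are at most $c_i(\mu)$.³

The group *can calibrate* if for every $\varepsilon>0$ there are a language and rules such that $\limsup c(\mu_t)\le\varepsilon$ almost surely against every strategy of Nature.

Logarithms are to base 2, and $H$ denotes entropy. The dependence among the signals is measured by

$$C=\min_{\mathcal P}\ \frac{\sum_{S\in\mathcal P}H(y_S)-H(y)}{|\mathcal P|-1},$$

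where $\mathcal P$ ranges over partitions of the forecasters into at least two cells and $y_S=(y_i)_{i\in S}$. For two forecasters, $C$ is the mutual information between their signals. If everyone sees the same signal, $C$ is its entropy.

³ Fudenberg and Levine use Euclidean distance. On a fixed finite space the choice is immaterial. When the forecasters design the language, they could make all Euclidean distances between distributions of announcements small just by attaching a long random tag to each announcement.

## Main Results

**Theorem 1:** *Suppose there are no signals. Then the group can calibrate if and only if the forecasting graph has no directed cycle.*

*Moreover, let $1\to2\to\dots\to\ell\to1$ be a cycle, and let $d=d_{12}+\dots+d_{\ell1}$. For every language and all rules, Nature has a pure strategy such that for every $t$ and $\delta>0$, with probability at least $1-\exp(-t\delta^2/2)$,*

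$$e_1(\mu_t)+d(\mu_t)+\ell\sqrt{8d(\mu_t)}\ \ge\ 1-\frac1m-\delta. \tag{1}$$

*In particular, $\liminf c(\mu_t)\ge 1/(35\ell^2)$ almost surely.*

Always forecasting the uniform distribution gives an outcome error of at most $1-1/m$. So forecasters on a cycle whose errors about each other vanish can guarantee no more about the outcome than this trivial rule does.

**Theorem 2:** *Suppose the forecasting graph is strongly connected. Then the group can calibrate if and only if $C\ge\log m$.*

For example, one shared secret coin flip per period is enough for two forecasters of a binary outcome. If either of them misreads the flip, independently and with some small positive probability, it is not enough.

With two outcomes we can also describe exactly what happens below the threshold. Call $e\ge0$ *attainable* if for every $\varepsilon>0$ there are a language and rules such that, almost surely against every strategy of Nature, $\limsup e_i(\mu_t)\le e+\varepsilon$ and $\limsup d_{ij}(\mu_t)\le\varepsilon$ for all $i$ and all $j\in N(i)$.

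**Theorem 3:** *Suppose the forecasting graph is strongly connected and $m=2$. Then the smallest attainable outcome error is $\max\{0,(1-C)/2\}$.*

To see the idea, suppose that two forecasters' announcements had an exact common prior. They would have common knowledge of the component of the type space containing their announcements, so both could name the outcome that is least likely on that component. Calibration requires this outcome to occur at most a fraction $1/m$ of the time, so Nature must be unable to guess it.

The difficulty is that arbitrarily small errors destroy common knowledge, and the language may grow as the errors shrink. The first lemma overcomes this. Its constants do not depend on the language, and its functions are chosen before $\mu$, so Nature can use them during play.

Fix a closed walk $i_1\to i_2\to\dots\to i_\ell\to i_1$ in the forecasting graph. Forecasters may be repeated, and positions are read modulo $\ell$. Put $d=\sum_{k=1}^{\ell} d_{i_ki_{k+1}}$.

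**Lemma 1:** *For every language and every $\kappa>0$ there are functions $f_k:A_{i_k}\to X$ such that, with $F_k=f_k(a_{i_k})$, every finitely supported $\mu$ satisfies*

$$\mu(x=F_1)+\kappa\sum_{k=1}^\ell\mu(F_k\ne F_{k+1})\ \le\ \frac1m+e_{i_1}(\mu)+\kappa\Big(d(\mu)+\ell\sqrt{8d(\mu)}\Big).$$

The proof is in the Appendix.

The next lemma says that correlated announcements use up the correlation in the signals.⁴ Fix a partition $\mathcal P$. For a random vector $Z=(Z_S)_{S\in\mathcal P}$, let $J(Z\mid h)$ be the expected relative entropy of its conditional distribution given $h$ with respect to the product of its conditional marginals. When $Z$ has finite range, $J(Z\mid h)=\sum_S H(Z_S\mid h)-H(Z\mid h)$.

**Lemma 2:** *For all rules and every pure strategy of Nature, $\sum_{t=1}^T J(a_t\mid h_{t-1})\le T\,J(y)$.*

*Proof:* Let $V_t$ denote the signals through period $t$, grouped by cells. Since $y_t$ is independent of $(V_{t-1},h_{t-1})$,

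$$J(V_t\mid h_{t-1})=J(V_{t-1}\mid h_{t-1})+J(y).$$

Given $h_{t-1}$, each cell draws its announcements from its own signals, independently of the other cells. Hence $J((V_t,a_t)\mid h_{t-1})=J(V_t\mid h_{t-1})$.

By the chain rule, $J((V_t,a_t)\mid h_{t-1})$ equals $J(a_t\mid h_{t-1})$ plus the expected relative entropy of the distribution of $V_t$ given $(h_{t-1},a_t)$ with respect to a product distribution. Among product distributions, relative entropy is smallest at the product of the marginals. Also $x_t$ is a function of $h_{t-1}$. Therefore

$$J(V_{t-1}\mid h_{t-1})+J(y)\ \ge\ J(a_t\mid h_{t-1})+J(V_t\mid h_t).$$

Sum over $t$, using $J\ge0$. □

For the positive results we use the Theorem and Lemma 2 of Fudenberg and Levine (1999), which concern a lone forecaster. Let $Q\subset\Delta(X)$ be a finite grid with Euclidean covering radius $\lambda$. Let $G_t$ be the sum, over $q\in Q$, of the number of uses of $q$ times the squared Euclidean distance from $q$ to the empirical distribution in those periods. Their rule announces each point $K$ times, and afterwards plays a mixed action minimizing the largest expected increment of $G_t$ over the $m$ outcomes. They show that this expected increment is at most $\lambda^2+1/(K+1)$, and that suitable $\lambda$ and $K$ make $\limsup G_t/t$ as small as desired almost surely. By the Cauchy–Schwarz inequality, the outcome error is at most $\frac12\sqrt{mG_t/t}$.

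This rule needs only about $\log m$ random bits per period.

**Lemma 3:** *For every $\delta>0$ there are a finite $Q\subset\Delta(X)$ and a $T_0$ with the following property. Let $T\ge T_0$, let $D\ge m^T/\delta$ be an integer, and let $\xi$ be uniform on $\{0,\dots,D-1\}$ and hidden from Nature. Then a lone forecaster has a rule with announcements in $Q$, deterministic given $\xi$, whose expected outcome error after $T$ periods is at most $2\delta$.*

*Proof:* The Fudenberg–Levine rule has $EG_T\le 2K|Q|+T(\lambda^2+1/(K+1))$. Choose $\lambda$, $K$ and $T_0$ so that its expected outcome error is at most $\delta$ for $T\ge T_0$.

In each period, the vectors of expected increments form a polytope in $\mathbb R^m$. A point minimizing the largest coordinate lies on the boundary of this polytope. By Carathéodory's theorem, the minmax action can therefore be taken to mix at most $m$ announcements.

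Now apply the interval algorithm of Han and Hoshi (1997). Begin with $[0,1)$. In each period, divide the current interval in proportion to the prescribed mixed action, make the announcement whose piece contains $\xi/D$, and keep that piece.

Against a pure strategy of Nature there are at most $m^T$ possible plays. Each corresponds to an interval whose length is its probability under the original rule. The probability that $\xi/D$ lies in an interval differs from its length by at most $1/D$. So the two distributions of play are within $m^T/D\le\delta$ of each other. Errors lie in $[0,1]$, which proves the claim for pure strategies of Nature, and hence for all strategies. □

*Proof of Theorem 1:* Suppose there is no cycle. Order the forecasters so that each forecasts only earlier ones. Inductively, let $A_i$ be a fine finite grid in $\Delta(X\times\prod_{j\in N(i)}A_j)$. Let $i$ use the Fudenberg–Levine rule for this finite outcome space, treating the others as part of Nature. Each $\limsup c_i(\mu_t)$ can then be made at most $\varepsilon/n$.

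Now apply Lemma 1 to a cycle, with $\kappa=1$. Let $F_{kt}$ be the value of $F_k$ in period $t$. Nature chooses $x_t$ to be a most likely value of $F_{1t}$ given $h_{t-1}$. Without signals, $F_{1t}$ and $F_{2t}$ are independent given $h_{t-1}$, so

$$\Pr(F_{1t}=F_{2t}\mid h_{t-1})\le\Pr(F_{1t}=x_t\mid h_{t-1}).$$

Thus $\mathbf 1[x_t=F_{1t}]+\mathbf 1[F_{1t}\ne F_{2t}]$ lies in $[0,2]$ and has conditional mean at least 1. By the Azuma–Hoeffding inequality, its average over $t$ periods is at least $1-\delta$ with probability at least $1-\exp(-t\delta^2/2)$. Lemma 1 then gives (1).

Since $e_1\le c$ and $d\le c$, the Borel–Cantelli lemma gives

$$\liminf\Big(2c(\mu_t)+\ell\sqrt{8c(\mu_t)}\Big)\ge \frac12$$

almost surely. At $c=1/(35\ell^2)$ the expression in parentheses is at most $1/70+\sqrt{8/35}<1/2$. □

*Proof of the lower bounds in Theorems 2 and 3:* Suppose that $e$ is attainable. If the group can calibrate, this holds with $e=0$. Fix a closed walk that visits every forecaster. For $\varepsilon\in(0,1)$, take a language and rules as in the definition of attainability, and apply Lemma 1 with $\kappa=\varepsilon^{-1/4}$.

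Again let Nature choose a most likely value of $F_{1t}$ given $h_{t-1}$. Define

$$\gamma_T=E\,\mu_T(x=F_1),\qquad \zeta_T=E\,\mu_T(\text{the }F_k\text{ are not all equal}).$$

Lemma 1 and the reverse Fatou lemma give

$$\limsup\gamma_T\le \frac1m+e+O(\varepsilon^{1/4}),\qquad \limsup\zeta_T=O(\varepsilon^{1/4}), \tag{2}$$

with constants depending only on $\ell$.

Take a partition that attains $C$, and let $r$ be its number of cells. For each cell, select a position of the walk occupied by one of its members, using position 1 for the cell containing $i_1$.

Let $\phi(s)=-s\log s-(1-s)\log(1-s)+s\log m$, and let $s_t$ be the probability that the $F_{kt}$ are not all equal. Conditioning on whether they are all equal shows that $H(F_{kt}\mid F_{1t})$ and $H(F_{1t}\mid F_{kt})$ are at most $\phi(s_t)$.

Write $H_t=H(F_{1t}\mid h_{t-1})$. Given $h_{t-1}$, the entropies of the $r$ selected variables sum to at least $rH_t-(r-1)\phi(s_t)$. Their joint entropy is at most $H_t+(r-1)\phi(s_t)$. By data processing,

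$$J(a_t\mid h_{t-1})\ge(r-1)\big(H_t-2\phi(s_t)\big).$$

Lemma 2 and the concavity of $\phi$ now yield

$$C\ \ge\ \frac1T\sum_{t=1}^T H_t-2\phi(\zeta_T). \tag{3}$$

A distribution whose largest probability is $s$ has entropy at least $-\log s$. By Jensen's inequality and Nature's choice, the average in (3) is at least $-\log\gamma_T$. Letting $T\to\infty$ and then $\varepsilon\to0$, and using (2), gives $C\ge-\log(1/m+e)$. For $e=0$ this is $C\ge\log m$.

When $m=2$, the entropy is also at least $2(1-s)$. The average in (3) is then at least $2(1-\gamma_T)$, and the same limits give $C\ge1-2e$. □

*Proof of the upper bounds in Theorems 2 and 3:* We use the fact that $C$ is the secret-key capacity of the signals, in the following form.⁵ For $0<R<C$ and $\delta>0$, there are arbitrarily large $L$ for which one can define:

- a message $z_i$ of finite range for each $i$, computed from $i$'s signals in $L$ periods;
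- a key $\xi_i\in\{0,\dots,D-1\}$ for each $i$, where $D\ge2^{LR}$, computed from those signals and all the messages.

The distribution of $(z,\xi_1,\dots,\xi_n)$ is within $\delta$ of an *ideal* distribution, under which all the keys equal one uniform variable independent of $z$.

Suppose first that $C\ge\log m$. Fix a small $\delta>0$, take $Q$ and $T_0$ from Lemma 3, and set

$$R=(1-\delta)\log m,\qquad T=\left\lfloor\frac{LR-\log(1/\delta)}{\log m}\right\rfloor .$$

Then $D\ge m^T/\delta$. For large $L$ we also have $T\ge T_0$ and $(1-2\delta)L\le T\le L-1$.

Forecaster $i$'s language has three kinds of announcement. Each $q\in Q$ means "the outcome has distribution $q$, and everyone I forecast announces $q$." An idle announcement means "the outcome is uniform, and everyone I forecast is idle." Finally, there is one announcement for each value of $z_i$, with an arbitrary meaning.

Divide time into blocks of $L$ periods. Everyone is idle in the first block. In each later block, the forecasters begin by announcing the messages computed from the previous block's signals. For the next $T$ periods each follows the rule of Lemma 3 with his own key. They are idle for the rest of the block.

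The unnormalized error $t\,c_i(\mu_t)$ is a sum of norms of sums over periods. It is therefore subadditive over sets of periods, and each period contributes at most 1. Under the ideal distribution, all forecasters make the same announcements in the $T$ forecasting periods, so their error there is just the outcome error.

The previous block's signals have not affected earlier play. Conditional on the public history before the block, its expected unnormalized error is thus at most

$$2\delta T+(L-T)+\delta L\le5\delta L$$

for each forecaster. The strong law for bounded martingale differences gives $\limsup c(\mu_t)\le5n\delta$ almost surely. This completes Theorem 2, and Theorem 3 for $C\ge1$.

Now let $m=2$ and $0<C<1$. Use the same construction with $R=(1-\delta)C$, so that $T\ge(1-2\delta)CL$ for large $L$. An idle period contributes at most $1/2$ to the outcome error and nothing to the errors about others. In a block, the expected unnormalized outcome error is at most $2\delta T+(L-T)/2+1+\delta L$. Each expected unnormalized error about another forecaster is at most $1+\delta L$. Taking $\delta$ small and $L$ large shows that $(1-C)/2$ is attainable. If $C=0$, always being idle attains $1/2$. □

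⁴ Entropy accounting of this kind was developed for repeated games by Gossner and Vieille (2002) and Gossner and Tomala (2007). It is also standard in the theory of key agreement.

⁵ Csiszár and Narayan (2004, Theorem 1) prove achievability with one round of messages, and Chan and Zheng (2010) identify their capacity with the partition formula for $C$. The two-party capacity is due to Maurer (1993) and Ahlswede and Csiszár (1993).

## Appendix

**Lemma 1:** *For every language and every $\kappa>0$ there are functions $f_k:A_{i_k}\to X$ such that, with $F_k=f_k(a_{i_k})$, every finitely supported $\mu$ satisfies*

$$\mu(x=F_1)+\kappa\sum_{k=1}^\ell\mu(F_k\ne F_{k+1})\ \le\ \frac1m+e_{i_1}(\mu)+\kappa\Big(d(\mu)+\ell\sqrt{8d(\mu)}\Big).$$

*Proof:* We build one reference measure from the language and choose the $f_k$ to minimize a cost under it. We then show that every nearly calibrated $\mu$ is a slowly varying reweighting of this measure, and that such a reweighting nearly preserves the comparison with constant functions.⁶

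First we define the functions. Let $B_k$ be a copy of $A_{i_k}$, and let $B$ be the disjoint union of the $B_k$. For $a\in B_k$ and $b\in B_{k+1}$, let $M(a,b)$ be the probability that $p_{i_k}(a)$ assigns to $i_{k+1}$ announcing $b$. Set $M(a,b)=0$ for all other pairs, so that $M$ is a stochastic matrix on $B$. For $a\in B_1$, let $q(a,x)$ be the probability that $p_{i_1}(a)$ assigns to $x$.

Fix $\eta>0$ and a strictly positive probability vector $\pi_0$ on $B$. Set

$$\pi=\sum_{j\ge0}(1+\eta)^{-j}\pi_0M^j,\qquad w(a,b)=\pi(a)M(a,b).$$

Then $\pi$ is strictly positive, has finite mass, and satisfies $\pi M\le(1+\eta)\pi$. For $f:B\to X$ define

$$W(f)=\sum_{a\in B_1}\pi(a)\,q(a,f(a))+\kappa\sum_{a,b}w(a,b)\,\mathbf 1[f(a)\ne f(b)].$$

The series converge uniformly, so $W$ is continuous on the compact space $X^B$. Let $f$ be a minimizer, and let $f_k$ be its restriction to $B_k$.

Next we compare $\mu$ with $\pi$. Regard $b_k=a_{i_k}$ as a random element of $B_k$ under $\mu$. Let $\nu_k$ be its distribution, and let $\sigma_k$ be the distribution of $(b_k,b_{k+1})$. Define $g(a)=\nu_k(a)/\pi(a)$ for $a\in B_k$. On $B_k\times B_{k+1}$ put

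$$u_k(a,b)=w(a,b)g(a)=\nu_k(a)M(a,b),\qquad v_k(a,b)=w(a,b)g(b).$$

The mass of $u_k$ is 1. The mass of $v_k$ is at most $1+\eta$, because $\pi M\le(1+\eta)\pi$. By definition, $\|\sigma_k-u_k\|=d_{i_ki_{k+1}}(\mu)$. We abbreviate $d(\mu)$ to $d$.

On the support of $\mu$, define

$$r_k=\frac{g(b_{k+1})}{g(b_k)},\qquad \chi=\min\left\{1,\ \min_k\frac{u_k(b_k,b_{k+1})}{\sigma_k(b_k,b_{k+1})}\right\}.$$

Since $1-\chi\le\sum_k(1-u_k/\sigma_k)^+$, we have $E_\mu\chi\ge1-d$. Since $\chi\le u_k/\sigma_k$, we have

$$\sum_{a,b}\sqrt{u_k(a,b)\,v_k(a,b)}\ \ge\ E_\mu\big[\chi\sqrt{r_k}\big].$$

The walk is closed, so $\prod_k r_k=1$. The inequality of arithmetic and geometric means gives $\sum_k\sqrt{r_k}\ge\ell$. Therefore

$$\sum_k\sum_{a,b}\sqrt{u_kv_k}\ \ge\ \ell(1-d).$$

Together with the bounds on the masses, this gives

$$\sum_k\sum_{a,b}(\sqrt{u_k}-\sqrt{v_k})^2\le\ell(2d+\eta),\qquad \sum_k\sum_{a,b}(\sqrt{u_k}+\sqrt{v_k})^2\le\ell(4+2\eta).$$

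By the Cauchy–Schwarz inequality,

$$\sum_{a,b}w(a,b)\,|g(a)-g(b)|=\sum_k\sum_{a,b}|u_k-v_k|\ \le\ \ell\sqrt{(2d+\eta)(4+2\eta)}. \tag{4}$$

Now we use the minimality of $f$. Fix $z\in X$ and $s>0$, and let $U=\{a:g(a)>s\}$. Let $f'$ equal $z$ on $U$ and $f$ elsewhere. Checking the four cases for membership of $a$ and $b$ in $U$ shows that

$$\mathbf 1[f'(a)\ne f'(b)]-\mathbf 1[f(a)\ne f(b)]\ \le\ |\mathbf 1_U(a)-\mathbf 1_U(b)|-\mathbf 1_U(a)\,\mathbf 1[f(a)\ne f(b)].$$

Since $W(f)\le W(f')$, it follows that

$$\begin{aligned}
&\sum_{a\in B_1}\pi(a)\mathbf 1_U(a)\,q(a,f(a))+\kappa\sum_{a,b}w(a,b)\mathbf 1_U(a)\,\mathbf 1[f(a)\ne f(b)]\\
&\qquad\le\ \sum_{a\in B_1}\pi(a)\mathbf 1_U(a)\,q(a,z)+\kappa\sum_{a,b}w(a,b)\,|\mathbf 1_U(a)-\mathbf 1_U(b)|.
\end{aligned}$$

Integrate over $s\in(0,\infty)$. This turns $\mathbf 1_U(a)$ into $g(a)$, and $|\mathbf 1_U(a)-\mathbf 1_U(b)|$ into $|g(a)-g(b)|$. Then average over the $m$ values of $z$ and apply (4):

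$$E_\mu\,q(b_1,F_1)+\kappa\sum_k u_k\big(f(a)\ne f(b)\big)\ \le\ \frac1m+\kappa\ell\sqrt{(2d+\eta)(4+2\eta)}.$$

By the definitions of the errors,

$$\mu(x=F_1)\le E_\mu\,q(b_1,F_1)+e_{i_1}(\mu),\qquad \mu(F_k\ne F_{k+1})\le u_k\big(f(a)\ne f(b)\big)+d_{i_ki_{k+1}}(\mu).$$

This proves the lemma with $(2d+\eta)(4+2\eta)$ in place of $8d$, for a function $f$ that depends on $\eta$ but not on $\mu$.

Finally, let $\eta\to0$ along a sequence for which the minimizers converge pointwise. Such a sequence exists because $B$ is countable and $X$ is finite. Each $\mu$ involves finitely many announcements, and on these the minimizers eventually agree with their limit. The limit therefore satisfies the stated inequality for every $\mu$. □

⁶ Samet (1998) characterizes exact common priors by invariant measures of belief matrices. Maximizing a potential to obtain behavior that is robust to incomplete information is an idea of Ui (2001). Integration over level sets is the usual coarea argument behind Cheeger's inequality.
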